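# Two-sided Multi-label Certificates of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

No distribution-free, high-confidence lower bound on mutual information (MI) computed from $n$ independent pairs can certify more than $2\log n+O(1)$ nats. We show that this limit fails when each anchor has two conditionally independent positives and anchors are drawn from both variables. With extra positives on one side only, it remains. Our main tool is an inequality that bounds the MI of any joint distribution from below using inner products of prediction residuals and no negative samples. For $d$-dimensional Gaussians with fixed correlation $\rho$ and $d\ge n^2\log n$, it certifies $\log^2 n/(4\log(1/\rho))-O(\log n)$ nats. We prove that this is optimal among all methods, up to $O(\log n)$, when $\rho^{-2}$ is an odd prime power, as for $\rho=0.2$. For products of a finite-alphabet source, the logarithmic limit survives in every dimension exactly when the variables are independent given their common part. Finally, given a correct reference model, a fixed number of samples can certify arbitrarily large MI on bounded-degree expanders.

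## 1 Introduction

Lower bounds on mutual information are a basic tool for learning and evaluating representations. The most common one, contrastive predictive coding (CPC) [1, 2], asks a critic to find one positive among several candidates. Its value is at most the logarithm of the number of candidates. Song and Ermon [3] raised this ceiling with multi-label CPC (ML-CPC), which identifies all the positives of a batch jointly and pools their negatives.

Behind these ceilings lies a statistical obstruction. McAllester and Stratos [4] proved that any lower bound that holds with high confidence for all distributions is limited to $2\log n+O(1)$ nats on $n$ independent pairs. This holds for every source, however good the critic. Song and Ermon asked whether a multi-label method, perhaps with different access to the joint distribution, could approach the theoretical limit.

In this paper, we show that multiple labels can take us past that limit, provided they belong to the *same anchor*. We observe independent triples $(x,y,y')$, in which $y,y'$ are two draws from $p(y\mid x)$, and triples $(y,x,x')$ with the roles exchanged. This asks more of the sampling procedure than [3, 4] do, but assumes nothing about the distribution.

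Our first bound uses two encoders. It predicts the embedding of each positive from that of its anchor, and checks that the two prediction errors are nearly orthogonal. We prove that this forces the MI to be large (Theorem 1). On high-dimensional product sources with a canonical correlation $\rho\in(0,1)$, the bound grows like $\log^2n$ (Theorem 2).

We then prove a matching converse for Gaussians with $\rho^{-2}$ an odd prime power (Theorem 3). In sufficiently high dimension, the number of anchors needed to certify $R$ nats is therefore
$$\Theta\Big(\exp\big(2\sqrt{R\log(1/\rho)}\big)\Big),$$
whereas independent pairs require $\Omega(e^{R/2})$.

Finally, we show that $\log^2 n$ is not a new universal limit. With a reference model, the cost can be bounded in terms of a conditional divergence and a mixing time (Theorem 4). For bounded-degree expanders, the cost of certifying a fixed fraction of the MI does not grow with the MI (Theorem 5). These bounds remain valid when the model is wrong.

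## 2 Certificates and Mutual Information

A *source* is a joint law $p$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. Its marginals are $p_X,p_Y$ and its mutual information is $I(p)$. Logarithms are natural, $t_+=\max(t,0)$, and $\log_+t=\log\max(t,1)$.

An *$x$-anchored record* consists of $X\sim p_X$ and $m$ independent draws from $p(\cdot\mid X)$. A *$y$-anchored record* is defined symmetrically. A *two-sided sample* consists of $n$ records of each kind, all independent. For instance, one may sample two items of a random user and two users of a random item, weighting users and items by activity.

Fix $\delta\in(0,1/3)$. A *certificate* is a function $B$ of the sample such that
$$\Pr\nolimits_p\big(B\le I(p)\big)\ge1-\delta\qquad\text{for every source }p\text{ on }\mathcal X\times\mathcal Y.$$
The *certifiable information* $C_{n,m}(p)$ is the supremum of all $R$ for which some certificate has $\Pr_p(B\ge R)\ge1-\delta$. The certificate may be tuned to $p$, as a critic is, but it must be valid for all sources.

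### 2.1 Positives on one side cannot lift the limit

We say that $p$ has *only common information* if there is a variable $W$, almost surely a function of $X$ and also of $Y$, given which $X$ and $Y$ are independent [9]. The argument of [4] extends as follows.

**Proposition 1.** *The certifiable information is at most $\log\lceil2n^2/\delta\rceil$ in each of these cases:*

1. *$m=1$;*
2. *$m$ is arbitrary, but only the $x$-anchored records are available;*
3. *$m$ is arbitrary and $p$ has only common information.*

*Proof.* In Appendix A.2, by replacing the source with a finite subsample of itself. ∎

Case 2 covers the usual way to obtain many positives, which is to augment one image repeatedly.

## 3 Two-sided Multi-label Certificates

Let $f$ and $g$ map $\mathcal X$ and $\mathcal Y$ to the unit sphere of a separable real Hilbert space. Fix $\rho\in(0,1)$ and a margin $\tau\ge0$. We score records with two positives by
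$$S_X=\Big(\big|\langle g(Y)-\rho f(X),\ g(Y')-\rho f(X)\rangle\big|-\tau^2\Big)_+,$$
$$S_Y=\Big(\big|\langle f(X)-\rho g(Y),\ f(X')-\rho g(Y)\rangle\big|-\tau^2\Big)_+.$$
Both scores lie in $[0,4]$. For $\varepsilon>0$, define
$$\Phi_{\rho,\tau}(\varepsilon)=\sum_{j\ge1}\log_+\frac{\big((1-\rho^2)\rho^j-4\tau\big)_+^2}{64\,\varepsilon}.$$
We first state a general information inequality. The certificate is a corollary.

**Theorem 1.** *For every source $p$, all $f,g,\rho,\tau$ as above, and every $\varepsilon>0$ with $\varepsilon\ge\max(\mathbb ES_X,\mathbb ES_Y)$, we have $I(p)\ge\Phi_{\rho,\tau}(\varepsilon)$. In particular, when $\tau=0$,*
$$I(p)\ \ge\ \frac1{4\log(1/\rho)}\,\log_+^2\frac{\rho^2(1-\rho^2)^2}{64\,\varepsilon}.\tag{1}$$

*Proof.* In Appendix A.3, using the chain rule and a version of Selberg's inequality (Lemma 2). ∎

**Corollary 1.** *Fix $f,g,\rho,\tau$ independently of a two-sided sample with $m=2$, and let $\bar S_X,\bar S_Y$ be the average scores. Then*
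$$B=\Phi_{\rho,\tau}\Big(2\max(\bar S_X,\bar S_Y)+\frac{8\log(1/\delta)}n\Big)\tag{2}$$
*is a certificate.*

To see where the square comes from, imagine a chain $Z_0=X,Z_1=Y,Z_2,\dots$ that applies the two conditional laws alternately. This chain is never observed. Nearly orthogonal residuals can rarely align with a fixed direction, so the inner product between the embeddings of $Z_0$ and $Z_j$ stays close to $\rho^j$.

The residual of the *backward* step from $Z_{j+1}$ to $Z_j$ then has a component of about $(1-\rho^2)\rho^j$ along the embedding of $Z_0$. A fresh positive achieves this only with probability of order $\varepsilon/\rho^{2j}$. So step $j$ accounts for about $\log(\rho^{2j}/\varepsilon)$ nats, and these contributions add up.

**Distinctions from ML-CPC.** The two methods differ in three ways.

1. The positives in ML-CPC belong to different anchors. Here they share an anchor.
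2. ML-CPC normalizes its critic with sampled negatives. Here the normalization follows from the geometry of the residuals.
3. ML-CPC bounds one divergence. Here one statistic bounds many conditional divergences at once.

**Computational cost.** Computing the scores in (2) takes $6n$ encoder evaluations and $2n$ inner products. No comparisons between records are needed.

### 3.1 Two positives square the limit on product sources

The *canonical correlations* of a finite-alphabet source $p_1$ are the singular values of the matrix $p_1(x,y)/\sqrt{p_1(x)p_1(y)}$. Write $\mathcal N_\rho$ for the standard bivariate normal law with correlation $\rho$.

**Theorem 2.** *Let $\rho\in(0,1)$. Let $p_1$ be either $\mathcal N_\rho$ or a finite-alphabet source with $\rho$ among its canonical correlations. For $n\ge2$ and $d\ge\log n$, put $s=\min\{n,\sqrt{d/\log n}\}$. Then*
$$C_{n,2}(p_1^{\otimes d})\ \ge\ \frac{\log s\cdot\log(n^2/s)}{4\log(1/\rho)}-O(\log n).$$
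*The bound is achieved by (2), and the implied constant depends only on $p_1$ and $\delta$.*

*Proof.* In Appendix A.4, using singular functions as encoders. ∎

The gain over $\log n$ is thus unbounded whenever $n$ and $d/\log n$ tend to infinity. For finite alphabets, the only exception is the one in Proposition 1.

**Corollary 2.** *Let $p_1$ have finite alphabets. If $p_1$ has only common information, then $\sup_{d,m}C_{n,m}(p_1^{\otimes d})\le2\log n+O(1)$. Otherwise, $\sup_dC_{n,2}(p_1^{\otimes d})=\Omega(\log^2n)$.*

### 3.2 The squared limit is sharp for a family of Gaussians

The next result applies to every certificate, in every dimension and with any number of positives.

**Theorem 3.** *Let $n,m\ge2$ and $d\ge1$. Implied constants depend only on $\rho$ and $\delta$.*

*(a) If $\rho=q^{-1/2}$ for an odd prime power $q$, then*
$$C_{n,m}(\mathcal N_\rho^{\otimes d})\le\frac{\log^2(nm^2)}{4\log(1/\rho)}+O(\log(nm)).$$

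*(b) For every $\rho\in(0,1)$, $\ C_{n,m}(\mathcal N_\rho^{\otimes d})\le\exp\big(O((\log\log(4nmd))^2)\big)$.*

*Proof.* In Appendix A.5, using low-degree polynomials over a finite field to build a source with small MI whose records look Gaussian. ∎

**Corollary 3.** *If $\rho=q^{-1/2}$ for an odd prime power $q$ and $d\ge n^2\log n$, then*
$$C_{n,2}(\mathcal N_\rho^{\otimes d})=\frac{\log^2n}{4\log(1/\rho)}+O(\log n).$$

This combines Theorem 2, with $s=n$, and Theorem 3(a). Solving for $n$ gives the sample complexity stated in the introduction.

### 3.3 Certificates from a reference model

Suppose we have a candidate source $p^*$. Let $M$ be the kernel on the disjoint union $\mathcal X\sqcup\mathcal Y$ that sends $z$ to $p^*(\cdot\mid z)$. Write $M^j(z)$ for the law after $j$ steps from $z$, and $\mathbb E^*$ for expectation under the model. For $j\ge0$, define
$$\chi_j(z)=\mathbb E_{z'\sim M(z)}\,\chi^2\big(M^j(z')\,\|\,M^{j+1}(z)\big),\qquad \chi_j=\max\{\mathbb E^*\chi_j(X),\ \mathbb E^*\chi_j(Y)\}.$$
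This measures how much one positive reveals about the chain $j$ steps later, when its anchor is already known. Let $\iota_j$ be the pointwise MI between $Z_0\sim p_X^*$ and $Z_{j+1}\sim M^{j+1}(Z_0)$.

**Theorem 4.** *Let $I(p^*)$ and $\chi_j$ be finite, $\eta\in(0,1)$ and $\Lambda\ge\log(4/\eta)$. Let $T\ge1$ be an integer such that*
$$\mathbb E^*\,\mathrm{TV}\big(M^{2T}(Y),p_Y^*\big)\le\frac{\eta}{16(\Lambda+1)}.$$
*If $n\ge c\,(1+\chi_j)^4(T\Lambda/\eta)^{12}\log(1/\delta)$, with $c$ an absolute constant, then*
$$C_{n,2}(p^*)\ge\mathbb E^*\min(\iota_j,\Lambda)-\eta.$$

*Proof.* In Appendix A.6, using the second positive to test the conditional laws (Lemma 3). ∎

The cost is polynomial in the level $\Lambda$ at which the information is truncated. For $j=0$, we have $\mathbb E^*\iota_0=I(p^*)$. For $j=1$,
$$\mathbb E^*\iota_1=I(p^*)-I(Z_1;Z_2\mid Z_0)\ge I(p^*)-\log(1+\chi_1).$$
For sparse sources, we can remove the dependence on the amount of information.

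**Theorem 5.** *Let $p^*$ have finite alphabets and positive marginals. Suppose each symbol has at most $D$ partners of positive probability, and the second canonical correlation is at most $1-\gamma$, where $\gamma\in(0,1]$. If $\eta\in(0,1)$ and $n\ge cD^4\gamma^{-12}\eta^{-24}\log(1/\delta)$, with $c$ an absolute constant, then*
$$C_{n,2}(p^*)\ge I(p^*)-\eta\log|\mathcal X|-2\log2.$$

*Proof.* In Appendix A.6, by showing that the two conditional laws determine the joint law stably. ∎

These two theorems concern sample size only. We have not optimized their exponents, and we make no claim about running time.

## 4 Related Work

**Variational bounds and their limits.** The bias and variance of contrastive and related bounds are studied in [2, 3, 5], and the distribution-free limit is due to [4]. Proposition 1 adapts the birthday argument of [4]. Recent plug-in estimators [6] can report larger values, but are not guaranteed lower bounds.

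**Bounds with additional access.** Sordoni et al. [7] split MI by the chain rule and bound each term contrastively. This uses negatives from conditional laws, or approximations to them. Brekelmans et al. [8] reach large values with annealed importance sampling and access to densities. Otsubo et al. [10] estimate a related sum of divergences, entropy production, from observed trajectories. Our proof also uses the chain rule, but neither the trajectory nor the conditional negatives are ever sampled.

**Geometry of Markov chains.** Telescoping information along a walk and comparing its entropy with its speed are classical ideas [11, 12]. So is comparing the forward and backward steps of a reversible process [13]. Lemma 2 with $\tau=0$ is Selberg's generalization of Bessel's inequality [14]. The link between common information and canonical correlations equal to one goes back to [9, 15]. The graph behind Theorem 3 is a version of the short code of Barak et al. [16], which was introduced for hardness of approximation.

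**Testing with conditional samples.** Johnson et al. [17] use two independent labels per input to measure the error of a conditional model. Lemma 3 rests on the same second-moment identity. Blanca et al. [18] and Gay et al. [19] test the identity of high-dimensional distributions with coordinate conditional queries. Theorem 5 follows a similar local-to-global principle, with passively collected records.

## 5 Examples

We evaluate the bounds analytically and report no numerical experiments.

**The Gaussian benchmark.** Song and Ermon [3] illustrate the bias of CPC on Gaussians with $\rho=0.2$. This is the case $q=25$ of Corollary 3, so the optimal value is $\log^2n/(4\log5)+O(\log n)$ when $d\ge n^2\log n$. This asymptotic statement does not give a numerical improvement at their dimension $d=1000$.

**Polynomial growth without a model.** Let $R\ge2$ and $\rho=1-1/R$. For $\mathcal N_\rho^{\otimes d}$, use $f(x)=x/\|x\|$, $g=f$ and $\tau=0$. For fixed $n$, the scores tend to zero in probability as $d\to\infty$. For large $d$, the argument of $\Phi$ in (2) is then at most $9\log(1/\delta)/n$ with probability $1-\delta$. By (1),
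$$B\ge\frac R8\log_+^2\frac{n}{2304R^2\log(1/\delta)}.$$
Thus $O(R^2\log(1/\delta))$ anchors certify $R$ nats.

**Low-noise Gaussians.** Apply Theorem 4 to $p^*=\mathcal N_\rho^{\otimes d}$ with $j=d$. Given $Z_0$, corresponding coordinates of $Z_1$ and $Z_{d+1}$ have squared correlation
$$r^2=\frac{\rho^{2d}(1-\rho^2)}{1-\rho^{2d+2}}\le\frac1{d+1}.$$
Hence $1+\chi_d=(1-r^2)^{-d}\le e$. Also $\operatorname{Var}\iota_d\le d$, and
$$\mathbb E^*\iota_d=-\tfrac d2\log(1-\rho^{2d+2})\ge I(p^*)-\tfrac d2\log(d+1).$$
Take $\eta=1/2$ and $\Lambda=I(p^*)+d+\log8$. Truncation loses at most $1/4$, because $(t-d)_+\le t^2/(4d)$. Pinsker's inequality allows $T=O(\log(d\Lambda)/(1-\rho))$.

So $\mathrm{poly}(d,1/(1-\rho))$ anchors certify $I(p^*)-\frac d2\log(d+1)-1$ nats. If $1-\rho^2=d^{-k}$ for a fixed $k>1$, this is a fraction $1-1/k-o(1)$ of the true value $\frac{kd}2\log d$. Polynomially many pairs certify only $O(\log d)$.

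**Expanders.** Let $p^*$ be a uniform edge of a $D$-regular bipartite expander with $N$ vertices on each side, so $I(p^*)=\log(N/D)$. Such graphs exist with $D$ and $\gamma$ fixed and $N\to\infty$ [20]. By Theorem 5, a number of anchors independent of $N$ certifies 99% of the MI for all large $N$. No function of $n$ alone can therefore bound $C_{n,2}$ over all sources.

## 6 Conclusion

The logarithmic limit on certifying MI depends on how positives are sampled. It survives any number of positives on one side, and fails with two on each side. For an infinite family of correlations, we determined the limit that replaces it on high-dimensional Gaussians, including the leading constant.

Some gaps remain. For general $\rho$, Theorem 3(b) does not match Theorem 2, and we do not know whether the optimal constant depends on the arithmetic of $\rho$. We have no matching converse when $d$ is small relative to $n$. It would also be interesting to test the residual score as a training objective.

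## Broader Impact

This work is theoretical. Its guarantees require positives that are conditionally independent given the anchor, on both sides. Applying the certificates to data collected in another way could produce false claims about the information in a representation.

## A Proofs

### A.1 Preliminary lemmas

We use three standard facts, along with the inequalities of Hoeffding and Pinsker.

- **Donsker–Varadhan.** If $\log r$ is bounded, then $D_{\mathrm{KL}}(P\|Q)\ge\mathbb E_P\log r-\log\mathbb E_Qr$.
- **Le Cam.** The affinity $A=\int\sqrt{dP\,dQ}$ satisfies $1-A\le\mathrm{TV}(P,Q)\le\sqrt{1-A^2}$.
- **Bernstein** [21, Section 2.8]. An average of $d$ i.i.d. sub-exponential variables deviates from its mean by more than $t$ with probability at most $2e^{-cd\min(t^2,t)}$, where $c>0$ depends only on their law.

Throughout, $K$ is the kernel on $\mathcal X\sqcup\mathcal Y$ with $K(z)=p(\cdot\mid z)$, where $p$ is the true source.

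**Lemma 1.** *Let $\tilde p$ be a random source with $I(\tilde p)\le R$ almost surely. Suppose the law of the sample, averaged over $\tilde p$, is within total variation $\delta$ of its law under $p$. Then the certifiable information of $p$ is at most $R$.*

*Proof.* Under the averaged law, every certificate exceeds $R$ with probability at most $\delta$. Under $p$, this probability is at most $2\delta<1-\delta$. ∎

**Lemma 2 (Selberg's inequality with a margin).** *Let $\xi,\xi'$ be i.i.d. bounded random vectors, and put $a(\xi)=\mathbb E[(|\langle\xi,\xi'\rangle|-\tau^2)_+\mid\xi]$. For every unit vector $u$ and every $\kappa>0$,*
$$\mathbb E\,\frac{(|\langle u,\xi\rangle|-\tau)_+^2}{a(\xi)+\kappa}\le1.$$

*Proof.* Call the expectation $S$, which is finite. Put
$$w=\frac{(|\langle u,\xi\rangle|-\tau)_+}{a(\xi)+\kappa},\qquad\sigma=\operatorname{sign}\langle u,\xi\rangle,$$
and define $w'$ from $\xi'$ in the same way. Then $S=\mathbb E[w^2(a+\kappa)]$, and
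$$S+\tau\mathbb Ew=\langle u,\mathbb E[\sigma w\xi]\rangle\le\|\mathbb E[\sigma w\xi]\|.$$
Use $t\le\tau^2+(t-\tau^2)_+$ and $ww'\le(w^2+w'^2)/2$ to get
$$\|\mathbb E[\sigma w\xi]\|^2\le\mathbb E\big[ww'|\langle\xi,\xi'\rangle|\big]\le\tau^2(\mathbb Ew)^2+\mathbb E[w^2a]\le\tau^2(\mathbb Ew)^2+S.$$
The last two displays give $S^2\le S$. ∎

**Lemma 3.** *Let $\chi_j<\infty$ and $\beta\in(0,1)$. There is a test, using a two-sided sample with $m=2$ and $n=O((1+\chi_j)^4\beta^{-12}\log(1/\delta))$, with the following properties. It accepts with probability at least $1-\delta$ if $p=p^*$. It rejects with probability at least $1-\delta$ unless*
$$\mathbb E\,\mathrm{TV}\big(KM^j(Z),M^{j+1}(Z)\big)\le\beta\quad\text{for both }Z\sim p_X\text{ and }Z\sim p_Y.\tag{3}$$

*Proof.* We treat each side separately and write a record as $(Z,Z',Z'')$. Put $A=8(1+\chi_j)/\beta$ and $A'=2A/\beta$. Define
$$\phi(z,z')=\frac{dM^j(z')}{dM^{j+1}(z)}-1\ \in L^2(M^{j+1}(z)).$$
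Flag the pair $(z,z')$ if $\chi_j(z)>A$, if this density does not exist, or if $\|\phi(z,z')\|>A'$. Let $\tilde\phi$ be zero on flagged pairs and equal to $\phi$ elsewhere. Set
$$F=\Pr((Z,Z')\text{ is flagged}),\qquad H=\mathbb E\langle\tilde\phi(Z,Z'),\tilde\phi(Z,Z'')\rangle.$$
By conditional independence, $H=\mathbb E\|\mathbb E[\tilde\phi\mid Z]\|^2$.

The measure $KM^j(z)-M^{j+1}(z)$ is the average of $M^j(z')-M^{j+1}(z)$ over $z'\sim K(z)$. The unflagged part of this average has density $\mathbb E[\tilde\phi\mid z]$. So the left side of (3) is at most $F+\frac12\sqrt H$. If (3) fails on this side, then $F>\beta/2$ or $H>\beta^2$.

Under $p^*$, Markov's inequality gives $F\le\chi_j/A+\chi_j/A'^2\le\beta/4$. If $\chi_j(z)\le A$, then $\mathbb E[\phi\mid z]=0$, and so
$$\|\mathbb E[\tilde\phi\mid z]\|\le\mathbb E\big[\|\phi\|\mathbf 1\{\|\phi\|>A'\}\mid z\big]\le A/A'=\beta/2.$$
For other $z$, we have $\tilde\phi=0$. Hence $H\le\beta^2/4$.

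Accept if, on both sides, the empirical versions of $F$ and $H$ are at most $3\beta/8$ and $\beta^2/2$. The summands are bounded in absolute value by $1$ and $A'^2$. Hoeffding's inequality gives the stated sample size. ∎

### A.2 Proof for the logarithmic limit

*Proof of Proposition 1.* Let the *root* be $(X,Y)$ in case 1, $X$ in case 2, and $W$ in case 3. In each case, $X$ and $Y$ are independent given the root. Draw $N=\lceil2n^2/\delta\rceil$ independent roots, and let $\tilde p$ be the uniform mixture of the corresponding conditional laws. This is a mixture of $N$ product laws, so $I(\tilde p)\le\log N$.

Each available record under $\tilde p$ can be generated by choosing one of the $N$ indices uniformly and then proceeding as under $p$ given that root. In cases 2 and 3, this holds because the anchor determines the value of the root. The chosen indices are distinct except with probability at most $2n^2/N\le\delta$. Given distinct indices, the averaged law of the sample equals its law under $p$. Apply Lemma 1. ∎

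### A.3 Proof for the residual certificate

*Proof of Theorem 1.* Let $Z_0\sim p_X$, and let $(Z_j)$ be the Markov chain with kernel $K$. Every consecutive pair has law $p$, up to order. In particular, the law of $Z_j$ given $Z_{j+1}$ is $K(Z_{j+1})$.

Write $v=f$ on $\mathcal X$ and $v=g$ on $\mathcal Y$, and put $v_j=v(Z_j)$. Define
$$\xi(z,z')=v(z')-\rho v(z),\qquad a(z,z')=\mathbb E_{z''\sim K(z)}\big(|\langle\xi(z,z'),\xi(z,z'')\rangle|-\tau^2\big)_+.$$
The hypothesis covers both kinds of anchor, so
$$\mathbb Ea(Z_j,Z_{j+1})\le\varepsilon,\qquad\mathbb Ea(Z_{j+1},Z_j)\le\varepsilon.\tag{4}$$

*Forward residuals.* Let $e_j=\langle v_0,\xi(Z_j,Z_{j+1})\rangle$. Apply Lemma 2 conditionally on $(Z_0,Z_j)$, with $u=v_0$. By Cauchy–Schwarz and (4), $\mathbb E(|e_j|-\tau)_+\le\sqrt{\varepsilon+\kappa}$. Letting $\kappa\to0$ gives
$$\mathbb E(|e_j|-\tau)_+\le\sqrt\varepsilon.\tag{5}$$

*Backward residuals.* Let $t_j=\langle v_0,v_j\rangle$, so that $t_0=1$ and $t_{j+1}=\rho t_j+e_j$. For $j\ge1$,
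$$\langle v_0,\xi(Z_{j+1},Z_j)\rangle=t_j-\rho t_{j+1}=(1-\rho^2)\rho^j+(1-\rho^2)\sum_{i<j}\rho^{j-1-i}e_i-\rho e_j.$$
The coefficients of $e_0,\dots,e_j$ have absolute values summing to at most $1+2\rho\le3$. Put
$$V_j=\big(|\langle v_0,\xi(Z_{j+1},Z_j)\rangle|-\tau\big)_+,\qquad b_j=\big((1-\rho^2)\rho^j-4\tau\big)_+.$$
Since $|e_i|\le\tau+(|e_i|-\tau)_+$, inequality (5) gives a random variable $\Gamma_j\ge0$ with
$$b_j\le V_j+\Gamma_j,\qquad\mathbb E\Gamma_j\le3\sqrt\varepsilon.$$
Therefore $b_j\le\sqrt{V_j^2+\varepsilon}\,(1+\Gamma_j/\sqrt\varepsilon)$. If $b_j>0$, Jensen's inequality yields
$$\mathbb E\log(V_j^2+\varepsilon)\ge\log(b_j^2/16).\tag{6}$$

*Information in one step.* We have $I(Z_0;Z_j\mid Z_{j+1})=D_{\mathrm{KL}}(P_j\|Q_j)$. Here $P_j$ is the law of $(Z_0,Z_{j+1},Z_j)$, and $Q_j$ is obtained from it by redrawing the last coordinate from $K(Z_{j+1})$. Use the critic
$$r(z_0,z,z')=\frac{\big(|\langle v(z_0),\xi(z,z')\rangle|-\tau\big)_+^2+\varepsilon}{a(z,z')+\varepsilon},$$
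whose logarithm is bounded. Lemma 2 with $\kappa=\varepsilon$ gives $\mathbb E_{Q_j}r\le2$. By (4) and Jensen's inequality, $\mathbb E_{P_j}\log(a+\varepsilon)\le\log(2\varepsilon)$. The Donsker–Varadhan inequality and (6) now give
$$I(Z_0;Z_j\mid Z_{j+1})\ge\log_+\frac{b_j^2}{64\varepsilon},$$
where we also used that conditional MI is nonnegative.

*Summation.* By the Markov property and the chain rule,
$$I(Z_0;Z_j)=I(Z_0;Z_{j+1})+I(Z_0;Z_j\mid Z_{j+1}).$$
Iterating from $j=1$ gives $I(p)\ge\Phi_{\rho,\tau}(\varepsilon)$.

For (1), put $\lambda=\log(1/\rho)$ and $L=\log_+(b_1^2/(64\varepsilon))$. When $\tau=0$,
$$\Phi_{\rho,0}(\varepsilon)=\sum_{i\ge0}(L-2\lambda i)_+\ge\int_0^\infty(L-2\lambda t)_+\,dt=\frac{L^2}{4\lambda}.\qquad∎$$

*Proof of Corollary 1.* Let $S$ be whichever of $S_X,S_Y$ has the larger mean, and call that mean $\mu$. Since $0\le S\le4$, convexity gives
$$\mathbb Ee^{-S/4}\le1-(1-e^{-1})\mu/4\le e^{-\mu/8}.$$
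By Markov's inequality, $\mu\le2\bar S+8\log(1/\delta)/n$ with probability at least $1-\delta$. On this event, Theorem 1 gives $B\le I(p)$. ∎

### A.4 Proof for product sources

*Proof of Theorem 2.* There are functions $\varphi,\psi$ with unit second moments such that, under $p_1$,
$$\mathbb E[\psi(Y)\mid X]=\rho\varphi(X),\qquad\mathbb E[\varphi(X)\mid Y]=\rho\psi(Y).$$
Take singular functions in the finite case and the identity in the Gaussian case. Put $F(x)=(\varphi(x_i))_{i\le d}/\sqrt d$ and $G(y)=(\psi(y_i))_{i\le d}/\sqrt d$. Let $f,g$ be their normalizations, with a fixed unit vector replacing a zero vector.

The Gram matrix of $(F(X),G(Y),G(Y'))$ has mean
$$\begin{pmatrix}1&\rho&\rho\\ \rho&1&\rho^2\\ \rho&\rho^2&1\end{pmatrix},$$
and the same holds for $y$-anchored records. Each entry is an average of $d$ i.i.d. sub-exponential variables. Since $d\ge\log n$, Bernstein's inequality and a union bound give a constant $c_0$ with the following property. With probability at least $1-\delta$, all entries for all $2n$ records lie within $t=c_0\sqrt{(\log n)/d}\le c_0/s$ of their means.

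Work on this event. If $t\le1/2$, the normalized inner products lie within $4t$ of the displayed values. Then
$$\big|\langle g(Y),g(Y')\rangle-\rho\langle f(X),g(Y)\rangle-\rho\langle f(X),g(Y')\rangle+\rho^2\big|\le12t.$$
If $t>1/2$, this holds trivially. The left side is the absolute residual inner product, and the other kind of record is symmetric. So with $\tau^2=12c_0/s$, all scores vanish and $B=\Phi_{\rho,\tau}(8\log(1/\delta)/n)$.

Let $\lambda=\log(1/\rho)$ and $J=\lfloor\log s/(2\lambda)-c_1\rfloor$, with the constant $c_1$ large enough that $(1-\rho^2)\rho^J\ge8\tau$. If $J\le0$, then $\log s=O(1)$ and the claim is trivial. Otherwise,
$$B\ge\sum_{j=1}^J\big(\log n-2\lambda j-O(1)\big)=\frac{2\log s\log n-\log^2s}{4\lambda}-O(\log n).\qquad∎$$

*Proof of Corollary 2.* The matrix defining the canonical correlations has one block for each connected component of the support graph of $p_1$. By the Perron–Frobenius theorem, each block has $1$ as a simple top singular value. If no singular value lies in $(0,1)$, every block has rank one. Then $X$ and $Y$ are independent given the component, and $p_1$ has only common information.

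So if $p_1$ does not have only common information, Theorem 2 applies, and we take $d\ge n^2\log n$. If it does, then so do its powers, and Proposition 1 applies. ∎

### A.5 Proof for the Gaussian converse

Let $\omega$ be a nontrivial additive character of the finite field $\mathbb F_q$. The *bias* of $h:\mathbb F_q^k\to\mathbb F_q$ is $\mathbb E_t\,\omega(h(t))$, where $t$ is uniform.

**Proposition 2.** *Let $h$ be a polynomial of degree at most $\ell$ in $k$ variables whose bias has modulus $\rho\in(0,1)$. Let $m\ge2$ and $\eta\in(0,1)$, and put*
$$a=2k+\lceil\log_q(2nm^2/\eta)\rceil,\qquad N=\lceil4n^2/\eta\rceil.$$
*For every $d$, there is a random source $\tilde p$ on $\mathbb R^d\times\mathbb R^d$ with*
$$I(\tilde p)\le\log N+\binom{a+\ell}{\ell}\log q$$
*whose averaged sample law is within total variation $\eta$ of the sample law of $\mathcal N_\rho^{\otimes d}$.*

*Proof.* Let $b$ be the bias of $h$. Let $\mathcal H$ be the space of complex functions on $\mathbb F_q^a$, viewed as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}\mathbb E_z[u(z)\overline{v(z)}]$. Define
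$$\mathcal U=\{\omega\circ P:\ P\text{ is a polynomial of degree at most }\ell\text{ in }a\text{ variables}\}.$$
This is a multiplicative group of unit vectors, and $\log|\mathcal U|\le\binom{a+\ell}\ell\log q$. For a $k\times a$ matrix $L$ over $\mathbb F_q$, the function $w_L(z)=\omega(h(Lz))$ belongs to $\mathcal U$.

*A latent source.* Draw $u\in\mathcal U$ and $L$ uniformly and independently, and put $v=(\bar b/\rho)\,u\,w_L$. Since $\mathcal U$ is a group, $v$ is also independent of $L$, and $u=(b/\rho)\,v\,\overline{w_L}$. For either kind of anchor, the $m$ positives are therefore generated by independent uniform matrices $L_1,\dots,L_m$.

Call a record *regular* if, for all $i\ne i'$, the matrix obtained by stacking $L_i$ and $L_{i'}$ has rank $2k$. In that case $L_iz$ and $L_{i'}z$ are independent and uniform when $z$ is uniform. Hence
$$\mathbb E_zw_{L_i}=b,\qquad\mathbb E_z\big[w_{L_i}\overline{w_{L_{i'}}}\big]=\rho^2.$$
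In a regular record of either kind, the anchor thus has inner product exactly $\rho$ with each positive. Any two positives have inner product exactly $\rho^2$.

A uniform $2k\times a$ matrix fails to have rank $2k$ with probability at most $\sum_{i<2k}q^{i-a}\le q^{2k-a}$. So all $2n$ records are regular except with probability at most $nm^2q^{2k-a}\le\eta/2$.

*Gaussian labels.* Let $G_1,\dots,G_N:\mathcal H\to\mathbb R^d$ be independent linear maps with i.i.d. standard normal entries in an orthonormal basis. Given these maps, let $\tilde p$ be the law of $(G_cu,G_cv)$, where $c$ is uniform on $\{1,\dots,N\}$ and independent of $(u,v)$. Its first coordinate takes at most $N|\mathcal U|$ values, which gives the bound on $I(\tilde p)$.

Almost surely, the maps $(c,u)\mapsto G_cu$ and $(c,v)\mapsto G_cv$ are injective on their finite domains. A record from $\tilde p$ is therefore the image of a latent record under a single $G_c$. The $2n$ records use distinct indices $c$ except with probability at most $2n^2/N\le\eta/2$.

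Condition on latent records that are all regular and have distinct indices. These data are independent of the maps $G_c$. The observed records are then independent centered Gaussians. Each has $d$ independent coordinates, whose covariance is the Gram matrix computed above. This is exactly the sample law of $\mathcal N_\rho^{\otimes d}$. ∎

*Proof of Theorem 3(a).* Take $h(t)=t^2$, so that $k=1$ and $\ell=2$. Since $q$ is odd,
$$|b|^2=\mathbb E_{s,t}\,\omega\big((t+s)^2-t^2\big)=\mathbb E_s\big[\omega(s^2)\mathbf 1\{2s=0\}\big]=1/q.$$
Apply Proposition 2 with $\eta=\delta$, and then Lemma 1. Here $a=\log_q(nm^2)+O(1)$, so
$$\log N+\binom{a+2}2\log q=\frac{\log^2(nm^2)}{2\log q}+O(\log(nm)).$$
Finally, $2\log q=4\log(1/\rho)$. ∎

*Proof of Theorem 3(b).* Work over $\mathbb F_2$. Let $r=\lceil\log_2(nmd)\rceil+r_0$, where $r_0$ is a large integer depending on $\rho$ and $\delta$. Let $s$ be the least integer with $2^s\ge r/(1-\rho)$. Write
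$$2^s\rho=n_0+\sum_{i\ge1}c_i2^{-i},\qquad n_0=\lfloor2^s\rho\rfloor,\quad c_i\in\{0,1\}.$$
Form a list of $2^s$ polynomials in $t_1,\dots,t_{2r}$ consisting of:

- $n_0$ copies of the zero polynomial, which has bias $1$;
- for each $i\le r$ with $c_i=1$, the polynomial $\sum_{l\le i}t_{2l-1}t_{2l}$, which has bias $2^{-i}$;
- copies of $t_1$, which has bias $0$, in all remaining places.

There is enough room because $n_0+r\le2^s$. Let $h$ use $s$ further bits to select an entry of the list. Then $h$ has $s+2r$ variables and degree at most $s+2$. Its bias $\rho'$ lies in $[\rho-2^{-r},\rho]$, and is positive for large $r_0$.

By the chain rule, the KL divergence between the Gaussian sample laws for $\rho$ and $\rho'$ is $O(nmd\,4^{-r})$. For large $r_0$, Pinsker's inequality bounds their total variation distance by $\delta/2$. Apply Proposition 2 to $\rho'$ with $\eta=\delta/2$, and then Lemma 1. We have $a=O(\log(nmd))$ and $\ell=O(\log\log(4nmd))$. The claim follows from $\binom{a+\ell}\ell\le(a+1)^\ell$. ∎

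### A.6 Proofs for certificates from a reference model

*Proof of Theorem 4.* Let $(X,Y)\sim p$ and draw $U\sim M^j(Y)$, so that $I(p)\ge I(X;U)$. The law of $U$ is $\nu=p_YM^j$. Put $\mu=p_Y^*M^j$.

For every $x$, let $e^{\iota_j(x,\cdot)}$ be the density of the absolutely continuous part of $M^{j+1}(x)$ with respect to $\mu$. Under $p^*$, this agrees with the earlier definition. Let $\bar\iota$ be $\iota_j$ clipped to $[-\Lambda,\Lambda]$. Then
$$\int e^{\bar\iota(x,u)}\mu(du)\le1+e^{-\Lambda}\quad\text{for every }x.\tag{7}$$

Put $\zeta=\eta/(4(\Lambda+1))$ and $\theta(y)=\mathrm{TV}(M^{2T}(y),p_Y^*)$. Consider three conditions on $p$:

1. Inequality (3) holds with $\beta=\zeta/(4T)$.
2. $\mathbb E\theta(Y)\le\zeta/2$.
3. $\mathbb E\bar\iota(X,U)\ge\mathbb E^*\bar\iota-\eta/2$.

We claim that they imply $I(p)\ge R$, where $R=\mathbb E^*\min(\iota_j,\Lambda)-\eta$.

Since $p_XK=p_Y$ and $p_YK=p_X$, condition 1 gives
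$$\mathrm{TV}(p_YM^j,p_XM^{j+1})\le\beta,\qquad\mathrm{TV}(p_XM^j,p_YM^{j+1})\le\beta.$$
Applying $M$ to both measures in the second inequality and combining with the first, we get $\mathrm{TV}(\nu,\nu M^2)\le2\beta$. Hence $\mathrm{TV}(\nu,\nu M^{2T})\le2T\beta=\zeta/2$. By condition 2,
$$\mathrm{TV}(\nu M^{2T},\mu)\le\mathrm{TV}(p_YM^{2T},p_Y^*)\le\zeta/2.$$
Therefore $\mathrm{TV}(\nu,\mu)\le\zeta$.

Let $w\in[0,1]$ be the density of $\min(\nu,\mu)$ with respect to $\nu$. Then $w\nu\le\mu$ and $\mathbb E[1-w(U)]\le\zeta$. Use the critic
$$r(x,u)=w(u)e^{\bar\iota(x,u)}+1-w(u).$$
By (7), its mean under $p_X\otimes\nu$ is at most $1+e^{-\Lambda}+\zeta$. By concavity, $\log r\ge w\bar\iota\ge\bar\iota-\Lambda(1-w)$. The Donsker–Varadhan inequality and condition 3 give
$$I(X;U)\ge\mathbb E^*\bar\iota-\eta/2-(\Lambda+1)\zeta-e^{-\Lambda}\ge R,$$
which proves the claim.

Test condition 1 with Lemma 3. Conditions 2 and 3 concern the means of the known bounded functions $\theta(y)$ and $\int\bar\iota(x,u)\,M^j(y)(du)$. The source $p^*$ satisfies them with margins $\zeta/4$ and $\eta/2$. By Hoeffding's inequality, $O((\Lambda/\eta)^2\log(1/\delta))$ records suffice to distinguish $p^*$ from a source that violates either one.

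Run each test with error probability $\delta/3$. Output $R$ if all three accept, and $0$ otherwise. If $I(p)<R$, some condition fails, so the output is $0$ with probability at least $1-\delta$. This is therefore a certificate. Under $p^*$, it outputs $R$ with probability at least $1-\delta$. ∎

*Proof of Theorem 5.* Here $\chi_0\le D-1$. Run the test of Lemma 3 with $j=0$ and $\beta=\gamma\eta^2/9$. Output the claimed value if it accepts, and $0$ otherwise. It suffices to show that (3) implies the claimed lower bound on $I(p)$.

By (3), the joint laws $p_X(x)p^*(y\mid x)$ and $p_Y(y)p^*(x\mid y)$ are each within total variation $\beta$ of $p$. Their affinity is therefore at least $1-2\beta$. This affinity equals $\mathbb E^*[u(X)v(Y)]$, where $u=\sqrt{p_X/p_X^*}$ and $v=\sqrt{p_Y/p_Y^*}$.

Under $p^*$, both $u$ and $v$ have second moment one. Call their means $\bar u,\bar v$ and their standard deviations $\sigma_u,\sigma_v$. The assumption on the second canonical correlation gives
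$$1-2\beta\le\bar u\bar v+(1-\gamma)\sigma_u\sigma_v\le1-\tfrac\gamma2(\sigma_u^2+\sigma_v^2).$$
The affinity of $p_X$ and $p_X^*$ is $\bar u$. Hence $\mathrm{TV}(p_X,p_X^*)\le\sigma_u\le2\sqrt{\beta/\gamma}$, and
$$t:=\mathrm{TV}(p,p^*)\le\beta+2\sqrt{\beta/\gamma}\le\eta.$$

Write $p=(1-t)p_0+tp'$ and $p^*=(1-t)p_0+tp''$ for sources $p_0,p',p''$. Conditioning on a binary variable changes MI by at most $\log2$. Therefore
$$I(p)\ge(1-t)I(p_0)-\log2,\qquad I(p^*)\le(1-t)I(p_0)+t\log|\mathcal X|+\log2.$$
Combining the two inequalities completes the proof. ∎
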